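\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newcommand{\TC}{\textsc{2-Choices}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\PG}{\mathbf{P}_{\mathrm{G}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Pin}{P_{\mathrm{in}}}
\newcommand{\Pout}{P_{\mathrm{out}}}
\newcommand{\Pp}{\Pi^{\perp}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\begin{document}
\title{The Clustering Probability of the 2-Choices Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We run the \TC{} dynamics from a uniformly random coloring of a graph with two communities of $n$ nodes, and ask how likely the communities are to settle on different colors.
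Let $\beta$ be the fraction of each node's neighbors that lie across the cut, and let $\lambda$ bound the nontrivial eigenvalues of the communities.
Cruciani, Natale and Scornavacca proved that the probability is at least a constant on regular graphs with $\beta=O(n^{-1/2})$ and $\lambda=O(n^{-1/4})$.

We determine the probability up to a constant factor for every $\beta$ bounded below the metastability threshold $(3-\sqrt5)/4$, on almost-regular graphs of polylogarithmic degree with $\lambda$ below an absolute constant.
It is $\Theta(n^{-\kappa})$, where $(3/2-2\beta)^{1+2\kappa}=3/2$, and it equals $\frac2\pi\arctan(n^{-\kappa})+o(1)$.
Hence clustering has constant probability exactly when $\beta=O(1/\log n)$, and in this range $\lambda\le1/3$ suffices.
The clustered state is reached in $O(\log n)$ rounds and lasts for $e^{\Omega(n)}$ rounds.
The result covers the stochastic block model.
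For $\beta=O(1/\log n)$ it also gives a label propagation algorithm that classifies all pairs of nodes correctly with quasi-linear communication.
\end{abstract}

\section{Introduction}

In the \TC{} dynamics every node of a network holds one of two colors.
In each round it replaces its color by the majority among its own and those of two random neighbors.
On an expander a large enough initial majority quickly takes over~\cite{CER14,CERRS15}.
On a network with two communities there is a second possible outcome: each community nearly agrees internally, and the two disagree.
The colors then display the partition.

Cruciani, Natale and Scornavacca~\cite{CNS19} showed that this can happen from an unbiased random coloring.
They consider $d$-regular graphs with two communities of size $n$, in which every node has $b$ neighbors across the cut.
Let $\lambda$ bound the nontrivial eigenvalues of the random walks inside the communities.
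If $b/d=O(n^{-1/2})$ and $\lambda=O(n^{-1/4})$, their main theorem gives clustering in $O(\log n)$ rounds with constant probability, and persistence for any polynomial time.
They ask for an extension to irregular graphs and to denser cuts, and remark that the latter needs another method.
We give both extensions, together with a matching upper bound on the probability.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Informal description of Theorem~\ref{thm:main}.}
Suppose that the degrees are nearly equal and at least polylogarithmic, and that $\lambda$ is below an absolute constant.
If $\beta=b/d$ stays below $(3-\sqrt5)/4\approx0.191$, the dynamics reveals the communities with probability $\Theta(n^{-\kappa})$, where
\[
\kappa=\frac12\left(\frac{\log(3/2)}{\log(3/2-2\beta)}-1\right).
\]
The probability tends to $1/2$ if $\beta\log n\to0$, and to $0$ if $\beta\log n\to\infty$.}}
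\medskip

The exponent comes from a race.
The sum and the difference of the mean colors of the two communities both start at order $n^{-1/2}$.
In each round the sum is multiplied by about $3/2$, and the difference by about $3/2-2\beta$.
Clustering requires the slower quantity to reach order one first.

The difficulty is that these two numbers do not determine their own drift.
The spectral estimates of~\cite{CERRS15,CNS19} leave an error of order $\lambda^2$, which for constant $\lambda$ is far larger than the signal $n^{-1/2}$.
We therefore treat the two means as an external input and show that the remaining chain, after a truncation, contracts gradients.
Up to negligible fluctuations, the error then becomes a deterministic Lipschitz function of the past means, and this function vanishes at zero.

\subsection{Label Propagation Algorithms}

A label propagation algorithm (LPA) looks for communities by repeated local majority updates~\cite{RAK07}.
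Rigorous results include the analysis of \textsc{Max-LPA} on dense block models~\cite{KPS13} and of label propagation on binomial random graphs~\cite{KLMP}.
Recent work on deterministic majority dynamics studies convergence to unanimity on sparse random graphs~\cite{GS26} and on sparse block models~\cite{DJW26}.
All these rules read a node's entire neighborhood, whereas \TC{} reads two labels per node and round.

\subsubsection{Comparison with our result.}
To our knowledge, \cite{CNS19} is the best previous result on clustering by \TC{} from an unbiased start.
It compares with Theorem~\ref{thm:main} as follows.
\begin{center}
\begin{tabular}{lll}
 & \cite{CNS19} & This paper\\ \hline
Graphs & regular & almost regular\\
Degree & $\Omega(\sqrt n)$ & at least $\log^8n$\\
Cut, for constant probability & $O(n^{-1/2})$ & $O(1/\log n)$, optimal\\
$\lambda$, for constant probability & $O(n^{-1/4})$ & at most $1/3$\\
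Probability & $\Omega(1)$ & $\frac2\pi\arctan(n^{-\kappa})+o(1)$\\
Denser cuts & not covered & probability $\Theta(n^{-\kappa})$\\
Duration & polynomial & $e^{\Omega(n)}$
\end{tabular}
\end{center}
With a denser cut, about $\beta^2n$ nodes per community have the wrong color at equilibrium.
Our definition of a clustered configuration, to which the last row refers, allows for this.
Under the hypotheses of~\cite{CNS19} we also recover their bound of $O(\log n/\log\log n)$ such nodes for polynomially many rounds (Corollary~\ref{cor:main}).

\subsection{Evolutionary dynamics}

In~\cite{CNS19} clustering is read as a model of speciation without full isolation, in the setting of evolutionary graph theory~\cite{LHN05}.
Coexistence of two populations under majority rules has also been studied in statistical physics~\cite{LAH07,KR21}.
Our theorem shows that maintaining a differentiation is much easier than creating one.
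A constant rate of contact between two populations is compatible with their remaining different for exponential time.
For them to become different from a mixed start with constant probability, the rate must be $O(1/\log n)$.

\subsection{Computational dynamics}

The closest later work is by Shimizu and Shiraga~\cite{SS19}.
On the stochastic block model they prove a phase transition when the ratio of the two edge probabilities is $\sqrt5-2$, that is, at $\beta=(3-\sqrt5)/4$.
Below it, \emph{some} initial configurations delay consensus for exponential time.
The planar mean-field map and the stability threshold in our Lemma~\ref{lem:meta} are theirs.
Our question is how often a random start reaches the metastable region.
In~\cite{SS20} the same authors prove fast consensus from every configuration on expanders with $\lambda=O(n^{-1/4})$.
The \textsc{Averaging} dynamics~\cite{BCNPT17} finds communities under weaker hypotheses than ours, but it uses real-valued states and all the edges.

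Two further ideas come from elsewhere.
Bakhtin and Chen~\cite{BC21} proved that a small-noise diffusion leaves a repelling point along a slow direction with polynomially small probability, with an exponent given by ratios of eigenvalues.
Lemma~\ref{lem:gauss} is a discrete-time version for a drift with memory.
Deriving concentration from the contraction of gradients is a classical method; see~\cite{BE85} for diffusions and~\cite{CCR08} for spin systems.

\section{Notation}\label{sec:notation}

Logarithms are natural and $n$ is large. We set
\[
N=2n,\qquad T=\lceil10\log n\rceil,\qquad \zeta=(\log n)^{-3},\qquad \eta=(\log n)^{-11/4}.
\]
The letter $C$ denotes absolute constants that may change between occurrences.
We write $s\wedge t=\min(s,t)$.

\begin{definition}[Clustered almost-regular graph, cf.~\cite{BCNPT17}]
A simple graph on $V=V_1\sqcup V_2$, with $|V_1|=|V_2|=n$, is \emph{$(2n,d,b)$-clustered almost-regular} if every node has $d\pm\zeta d$ neighbors, of which $b\pm\zeta d$ lie in the other community.
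\end{definition}

Let $\lambda$ be the largest absolute value of an eigenvalue of the random walk on $G[V_1]$ or on $G[V_2]$, after one copy of the eigenvalue $1$ is removed from each. Put
\[
\beta=\frac bd,\qquad \rho=(1-\beta)\lambda+\beta,\qquad \mu=\frac32,\qquad \nu=\frac32-2\beta,\qquad \beta_*=\frac{3-\sqrt5}4,
\]
and define $\kappa$ by $\nu^{1+2\kappa}=\mu$.
Throughout the paper $\beta_0<\beta_*$ is fixed and we assume
\begin{equation}\tag{H}\label{H}
d\ge\log^8n,\quad\beta\le\beta_0,\quad\text{and either}\quad
\text{(i) }\beta\le\tfrac1{10},\ \lambda\le\tfrac13,\quad\text{or}\quad\text{(ii) }\lambda\le\tfrac1{400}.
\end{equation}
Then $\rho\le0.4$, $\nu>1.118$, $\kappa<3/2$ and $\kappa=\Theta(\beta)$.
Asymptotic statements are uniform over these graphs.

\begin{definition}[\TC{} dynamics]
A configuration is a vector $x\in\{\pm1\}^V$.
In one round all nodes independently draw two uniform neighbors, with replacement.
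A node changes color if and only if both samples have the color opposite to its own.
\end{definition}

We write $x_t$ for the configuration at round $t$.
Products and functions of vectors are taken entrywise.
Let $P$ be the transition matrix of the random walk on $G$.
Given $x_t$, the entries of $x_{t+1}$ are independent with means $f(x_t,Px_t)$, where
\begin{equation}\label{eq:f}
f(s,y)=\tfrac12s(1-y^2)+y,\qquad
f(s,y)-f(s,y')=(y-y')\Big(1-s\,\frac{y+y'}2\Big).
\end{equation}
The function $f$ is nondecreasing in both arguments on $[-1,1]^2$.

Norms and inner products are normalized, so that $\norm h_r^r=\frac1N\sum_u|h(u)|^r$.
For a matrix, $\norm\cdot_r$ is the operator norm.
Let $\chi$ be $1$ on $V_1$ and $-1$ on $V_2$.
A vector $X=m\one+\delta\chi$ is called \emph{flat}.
We identify it with $(m,\delta)$ and write $|X|=\norm X_\infty=|m|+|\delta|$.
Let $\Pi$ be the orthogonal projection onto flat vectors, and let $\Pp=I-\Pi$.
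Thus $\Pi x$ records the mean color of each community.

\begin{definition}[Clustered configuration]
Let $\delta_*=\sqrt{1-4\beta}/(1-2\beta)$ and $0<\gamma<1/2$.
A configuration $x$ is \emph{$\gamma$-clustered} if $|\Pi x-\delta_*\chi|\le\gamma$ or $|\Pi x+\delta_*\chi|\le\gamma$.
\end{definition}

Here $\delta_*>0.78$ and $(1-\delta_*)/2=\beta^2+O(\beta^3)$.

Let $P_0$ have entries $(1-\beta)/n$ inside the communities and $\beta/n$ across the cut, and let $Q=P-P_0$.
The mean-field map on flat vectors is
\[
\bar f(X)=f(X,P_0X)=MX-\tfrac12X(P_0X)^2,\qquad M(m,\delta)=(\mu m,\nu\delta).
\]
Split $P=\Pin+\Pout$ into internal and cut edges, and define the seminorm
\[
W(h)=\norm{\Pin\Pp h}_2+\norm{\Pout\Pp h}_2 .
\]
If $X$ is flat, then $W(X)=0$ and $W(Xh)\le|X|\,W(h)$.

The row and column sums of $\Pin$ are $1-\beta+O(\zeta)$, and those of $\Pout$ are $\beta+O(\zeta)$.
Hence $Q\Pi$ and $\Pi Q$ have entries $O(\zeta/n)$.
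The walk matrix of a community is within $O(\zeta)$ of the symmetric matrix obtained by conjugating it with the square roots of the degrees.
The top eigenvector of the latter is within $O(\zeta)$ of a constant vector.
So $\norm{\Pin\Pp}_2\le(1-\beta)\lambda+O(\zeta)$.
Since $Q=P\Pp+Q\Pi$, we get
\begin{equation}\label{eq:W}
W(h)\le(\rho+C\zeta)\norm h_2,\qquad \norm{Qh}_2\le W(h)+C\zeta\norm h_2 .
\end{equation}
If $e\in[0,1]^V$ and $k=\norm e_1$, this gives $\norm{Pe}_2\le(\rho+C\zeta)\sqrt k+2k$.
Thus there is an absolute constant $k_0\in(0,1/100)$ such that, whenever $k\le k_0$,
\begin{equation}\label{eq:small}
\norm{Pe}_2\le(\rho+0.001)\sqrt k,\qquad \norm{(Pe)^2+2e\,Pe}_1\le0.97k .
\end{equation}
The second bound follows from the first by Cauchy--Schwarz.

\section{Analysis of the \TC{} dynamics}\label{sec:analysis}

\begin{theorem}[Probability of clustering]\label{thm:main}
Fix $\beta_0<\beta_*$ and $0<\gamma<1/2$.
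There is a constant $c>0$ with the following property.
Let $G$ be a $(2n,d,b)$-clustered almost-regular graph satisfying~\eqref{H}, with $n$ large enough, and start the \TC{} dynamics from a uniformly random configuration.
Consider the events
\begin{quote}
$\xi$: ``$x_t$ is $\gamma$-clustered for every $t$ with $11\log n\le t\le e^{cn}$.''\\
$\xi'$: ``$x_t$ is $\gamma$-clustered for some $t\ge0$.''
\end{quote}
Then
\[
c\,n^{-\kappa}\le\Pb(\xi)\le\Pb(\xi')\le c^{-1}n^{-\kappa}.
\]
Moreover, both probabilities equal $p_n+o(1)$, where $p_n=\frac2\pi\arctan(n^{-\kappa})$.
\end{theorem}

\begin{proof}
There are three steps.
\begin{enumerate}
\item While the two community means are small, they follow a planar recursion with Gaussian noise (Lemma~\ref{lem:reduction}).
\item This recursion leaves the origin in a direction that leads to clustering with probability $\Theta(n^{-\kappa})$ (Lemma~\ref{lem:gauss}).
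\item From there the process follows $\bar f$ to a clustered state or to consensus (Lemma~\ref{lem:meta}).
\end{enumerate}
The lemmas are proved in Appendix~\ref{app:analysis}.
We start with a spectral estimate, which is enough once the means have constant order.

\begin{lemma}[One round]\label{lem:round}
Let $x'$ be obtained from $x$ by one round, let $a=P_0x$, and let $s\ge\eta$.
With probability $1-e^{-\Omega(s^2n)}$,
\[
|\Pi x'-\bar f(\Pi x)|\le3W(x)+s
\qquad\text{and}\qquad
W(x')\le\vartheta\,W(x)+s,
\]
where $\vartheta=\frac12|\one-a^2|+\frac\rho2(3+|a|)\le2$.
\end{lemma}

Near the origin we need much more precision.
Let $\varepsilon>0$ be a sufficiently small constant.
For a flat $Y$, let $\overline Y$ be obtained by truncating its entries to $[-2\varepsilon,2\varepsilon]$.
We consider recursions on flat vectors $Y_t=(m_t,\delta_t)$ of the form
\begin{equation}\label{eq:rec}
Y_0=G_0,\qquad Y_{t+1}=MY_t+h_t(Y)+G_{t+1}\qquad(t<T).
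\end{equation}
Here $h_t$ is a deterministic function of $Y_0,\dots,Y_t$, with $h_t(0)=0$ and
\begin{equation}\label{eq:lip}
|h_t(Y)-h_t(Y')|\le C_0\big(\eta+|\overline Y_t|+|\overline Y{}'_t|\big)\max_{s\le t}|\overline Y_s-\overline Y{}'_s|
\end{equation}
for an absolute constant $C_0$.
Let $\tau$ be the first $t\le T$ with $|Y_t|>\varepsilon$, and let $\tau=\infty$ if there is none.
Under the law $\PG$, the $m$- and $\delta$-coordinates of all the $G_t$ are independent centered Gaussians, of variance $1/N$ for $t=0$ and $3/(4N)$ for $t\ge1$.

\begin{lemma}[Reduction to the plane]\label{lem:reduction}
There are maps $h_t$ as above and a random sequence $(Y_t)_{t\le T}$, adapted to a filtration for which $(x_t)$ is still the \TC{} chain, such that:
\begin{enumerate}
\item[(a)] $\Pb(Y\in\mathcal B)=(1+o(1))\PG(Y\in\mathcal B)+O(n^{-3})$, uniformly over Borel sets $\mathcal B$.
\item[(b)] With probability $1-O(n^{-3})$, for all $t\le\tau\wedge T$,
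\[
|Y_t|\le2\varepsilon\qquad\text{and}\qquad|\Pi x_t-Y_t|+W(x_t)=o(1).
\]
\end{enumerate}
\end{lemma}

The main error in (a) is multiplicative, so polynomially rare events can be studied under $\PG$.
We do this by fixing all the noise except $m_0$.

\begin{lemma}[Symmetry breaking]\label{lem:gauss}
Under $\PG$ the following hold.
\begin{enumerate}
\item[(a)] With probability $1-O(n^{-\kappa})$, we have $\tau\le T$ and $|m_\tau|>2|\delta_\tau|$.
\item[(b)] For each constant $r>0$, with probability $\Omega(n^{-\kappa})$ some $t\le\tau\wedge T$ has $|\delta_t|\ge\varepsilon/120$ and $|m_t|\le r$.
\item[(c)] If $\beta\log n$ is bounded, then
\begin{align*}
\PG\big(\tau\le T,\ |m_\tau|\le(1-\varepsilon)|\delta_\tau|\big)&\ge p_n-\iota(\varepsilon)-o(1),\\
\PG\big(\tau\le T,\ |\delta_\tau|\le(1-\varepsilon)|m_\tau|\big)&\ge1-p_n-\iota(\varepsilon)-o(1),
\end{align*}
where $\iota(\varepsilon)\to0$ as $\varepsilon\to0$.
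\end{enumerate}
\end{lemma}

The last lemma describes what happens after the means have left the origin.

\begin{lemma}[Convergence and metastability]\label{lem:meta}
There is $c=c(\beta_0,\gamma)>0$ such that for each constant $\alpha>0$ there are constants $r>0$ and $j_0$ with the following property.
Start from a configuration $x$ with $W(x)=o(1)$, $\Pi x=(m,\delta)$ and $|\Pi x|\le1/2$.
\begin{enumerate}
\item[(a)] Suppose that $|\delta|\ge\alpha$ and $|m|\le r$, or that $\beta=o(1)$ and $|\delta|-|m|\ge\alpha$.
With probability $1-e^{-\Omega(n)}$ the process is $\gamma$-clustered in all rounds from $j_0$ to $e^{cn}$.
\item[(b)] Suppose that $|m|-|\delta|\ge\alpha$.
With probability $1-e^{-\Omega(n)}$ the process is never $\gamma$-clustered.
With probability $1-o(1)$ it is monochromatic within $50\log n$ rounds.
\end{enumerate}
\end{lemma}

We now combine the lemmas.
Lemma~\ref{lem:reduction}(a) transfers the estimates of Lemma~\ref{lem:gauss} to $\Pb$, since $n^{-3}=o(n^{-\kappa})$.
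Lemma~\ref{lem:meta} is applied through the strong Markov property.

\emph{Upper bound.}
Outside an event of probability $O(n^{-\kappa})$, the conclusions of Lemmas~\ref{lem:reduction}(b) and~\ref{lem:gauss}(a) hold.
Then $|\Pi x_t|\le3\varepsilon$ for $t\le\tau$, so none of these configurations is clustered.
Also $|m_\tau|-|\delta_\tau|>\varepsilon/3$.
Apply Lemma~\ref{lem:meta}(b) at time $\tau$ with $\alpha=\varepsilon/4$.

\emph{Lower bound.}
Take $r$ from Lemma~\ref{lem:meta} for $\alpha=\varepsilon/130$, and use Lemma~\ref{lem:gauss}(b) with $r/2$.
With probability $\Omega(n^{-\kappa})$ the process meets the hypothesis of Lemma~\ref{lem:meta}(a) by round $T$.
Apply that lemma at the first such round, and note that $T+j_0\le11\log n$.

\emph{The formula.}
Passing to subsequences, we may assume that $\beta\log n$ tends to infinity or is bounded.
In the first case $n^{-\kappa}\to0$, and the upper bound suffices.
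In the second, use Lemma~\ref{lem:gauss}(c) and Lemma~\ref{lem:meta} with $\alpha=\varepsilon^2/3$.
Letting $n\to\infty$ and then $\varepsilon\to0$ gives $\Pb(\xi)\ge p_n-o(1)$ and
\begin{equation}\label{eq:cons}
\Pb\big(\xi'\text{ fails and }x_{\lceil61\log n\rceil}\text{ is monochromatic}\big)\ge1-p_n-o(1).
\end{equation}
Since $\xi\subseteq\xi'$, both probabilities are $p_n+o(1)$.
\end{proof}

For sparse cuts we can say more about the nodes with the wrong color.
Up to exchanging the colors, call $u$ an \emph{outlier} if $x(u)\ne\chi(u)$.
Let $\bar\beta\le\beta+C\zeta$ be the largest fraction of neighbors that any node has across the cut.

\begin{lemma}[Outliers]\label{lem:out}
Suppose that $\beta=o(1)$, and let $\beta'=\bar\beta+(\log^2n)/d$.
\begin{enumerate}
\item[(a)] Start from at most $k_0N$ outliers.
After $\lceil100\log n\rceil$ rounds, each node is an outlier with probability at most $2\beta'^2+O(1/n)$.
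\item[(b)] Suppose that $\bar\beta=O(n^{-1/2})$ and $d=\Omega(\sqrt n)$, and fix $K$.
Start from at most $n^{1/5}$ outliers.
With probability at least $1-1/n$, there are $O(\log n/\log\log n)$ outliers in each of the next $n^K$ rounds.
\end{enumerate}
\end{lemma}

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(a)] Under~\eqref{H}, $\Pb(\xi)=\Omega(1)$ if and only if $b/d=O(1/\log n)$.
\item[(b)] Consider the stochastic block model with two communities of size $n$ and edge probabilities $p_{\rm in}\ge(\log^8n)/n$ and $p_{\rm out}\le r_0\,p_{\rm in}$, for a constant $r_0<\sqrt5-2$.
With probability $1-o(1)$ over the graph, Theorem~\ref{thm:main} applies with $\beta=p_{\rm out}/(p_{\rm in}+p_{\rm out})$.
\item[(c)] Suppose that every node has exactly $d$ neighbors, exactly $b\ge1$ of them across the cut, with $b/d=O(n^{-1/2})$ and $\lambda\le1/3$.
Fix $K$.
With probability $1/2+o(1)$, the number of outliers drops to $O(\log n/\log\log n)$ within $O(\log n)$ rounds and stays there for $n^K$ rounds.
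\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) holds because $\kappa=\Theta(\beta)$.
In (b), take $d=n(p_{\rm in}+p_{\rm out})$ and $b=np_{\rm out}$.
With probability $1-o(1)$, all degrees and cut degrees deviate by $O(\sqrt{d\log n})=o(\zeta d)$, and $\lambda=o(1)$.
The latter holds for $G(n,p)$ whenever $np/\log^2n\to\infty$~\cite{CLV03}.
In (c) we have $d=\Omega(\sqrt n)$.
Apply Theorem~\ref{thm:main} with $\gamma=k_0$.
Lemma~\ref{lem:out}(a) then leaves $O(\log^4n)$ outliers in expectation, so Markov's inequality and Lemma~\ref{lem:out}(b) finish the proof.
\end{proof}

Part (c) and Lemma~\ref{lem:out}(b) together contain the main theorem of~\cite{CNS19}.

\section{Distributed Label Propagation via Community-Sensitive Labeling}\label{sec:csl}

As in~\cite{CNS19,BCMNPRT18}, independent runs can be combined into labels from which two nodes decide whether they share a community.
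We compare labels by Hamming distance, so that occasional outliers do no harm.

\begin{theorem}[Exact labeling]\label{thm:csl}
Fix $K>0$ and let $p_*=\frac2\pi\arctan(e^{-2K})$.
Let $G$ be $(2n,d,b)$-clustered almost-regular, with $d\ge\log^8n$, $\lambda\le1/3$ and $b/d\le K/\log n$.
Perform $\ell=\lceil100p_*^{-2}\log n\rceil$ independent runs from uniformly random configurations, each for $\lceil11\log n\rceil+\lceil100\log n\rceil$ rounds.
Label each node by its $\ell$ final colors.
With probability $1-O(1/n)$ the following holds for all pairs of nodes: they lie in the same community if and only if their labels differ in fewer than $p_*\ell/2$ positions.
\end{theorem}

\begin{proof}
As $\beta\to0$ we have $\kappa/\beta\to2/(3\log(3/2))<2$, so $p_n\ge p_*$.
Consider one run.
By~\eqref{eq:cons}, it ends monochromatic with probability at least $1-p_n-o(1)$.
By Theorem~\ref{thm:main} with $\gamma=k_0$, with probability at least $p_n-o(1)$ it has at most $k_0N$ outliers at round $\lceil11\log n\rceil$.
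In that case Lemma~\ref{lem:out}(a) shows that each node ends as an outlier with probability $o(1)$.

So two fixed nodes end with different colors with probability $o(1)$ if they share a community, and $p_n+o(1)$ otherwise.
By Hoeffding's inequality a pair is misclassified with probability at most $e^{-2\ell(p_*/4)^2}\le n^{-3}$.
Take a union bound over the pairs.
\end{proof}

When the runs are performed in parallel, the algorithm takes $O(\log n)$ rounds and reads $O(n\log^2n)$ one-bit labels in total.

\section{Conclusions and future work}

Under~\eqref{H}, the order of the clustering probability depends only on $n$ and on the density of the cut.
We have not optimized the exponent in $d\ge\log^8n$ or the bounds on $\lambda$.
The linearized update $\frac12I+P$ suggests that for sparse cuts every fixed $\lambda<1/2$ should be allowed.
Our proof does not reach degrees of order $\log n$ or less, where corrections of order $1/d$ to the growth rates could affect the answer.
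The endpoint $\beta=\beta_*$ and the case of more than two communities are also left open.

\appendix
\section{Omitted Proofs of Section~\ref{sec:analysis}}\label{app:analysis}

For a sequence of flat vectors write $Y^*_t=\max_{s\le t}|Y_s|$.
Put $\nu'=\nu-0.001>1.117$.
The following observation is used for both Lemma~\ref{lem:reduction} and Lemma~\ref{lem:gauss}.

\begin{claim}[Growth]\label{cl:growth}
Suppose that $Y$ satisfies~\eqref{eq:rec} with $|G_t|=O(\log n/\sqrt n)$ for $t\ge1$.
Then $|Y_{t+1}|\le1.6Y_t^*+o(1)$.
From the first time at which $|Y_t|\ge(\log^2n)/\sqrt n$, every step satisfies $|Y_{t+1}|\ge\nu'|Y_t|$.
In particular, $\sum_{t<\tau\wedge T}(\eta+|Y_t|)\le10\varepsilon$.
\end{claim}

\begin{proof}
We have $\nu|Y_t|\le|MY_t|\le\mu|Y_t|$.
For small $\varepsilon$ we also have $|h_t(Y)|\le C_0(\eta+2\varepsilon)Y^*_t\le Y^*_t/2000$.
This gives the first bound.
It gives the second by induction, since $|Y_t|=Y_t^*$ from the stated time on.
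For the last bound, sum a geometric series and use $T\eta=o(1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round} (One round)}

Let $x'$ have independent $\pm1$ entries with any mean vector $\pi$.
The rows of $\Pin\Pp$ and $\Pout\Pp$ have sums of squares $O(1/d)$, so $\E W(x'-\pi)=O(d^{-1/2})=o(\eta)$.
The seminorm $W$ is convex and $1$-Lipschitz.
By Theorem~\ref{thm:conc}(b) and Hoeffding's inequality, for $s\ge\eta$,
\begin{equation}\label{eq:noise}
W(x'-\pi)\le s/2\quad\text{and}\quad|\Pi(x'-\pi)|\le s/2
\quad\text{with probability }1-e^{-\Omega(s^2n)}.
\end{equation}
Now take $\pi=f(x,Px)$.
By~\eqref{eq:f}, $\pi=\frac12x(\one-a^2)+a+R$, where $|R(u)|\le\frac12(3+|a|)\,|Qx(u)|$.
Hence
\[
|\Pi\pi-\bar f(\Pi x)|\le\sqrt2\,\norm R_2,\qquad W(\pi)\le\tfrac12|\one-a^2|\,W(x)+W(R).
\]
The lemma follows from~\eqref{eq:W} and $\zeta=o(\eta)$. \qed

\subsection{Proof of Lemma~\ref{lem:reduction} (Reduction to the plane)}

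\paragraph{Choice of a norm.}
Let $p=2.1$ in case (i) of~\eqref{H}, and $p=4$ otherwise.
Let $\Lambda=1.51+\rho^2$. Then
\begin{equation}\label{eq:p}
\norm\Pp_r\norm Q_r\le0.465\quad(r\in\{2,p\}),\qquad\Lambda\le(\nu')^{0.99p}.
\end{equation}
For $r=2$ the first bound follows from~\eqref{eq:W}.
For $r=p$ we use the Riesz--Thorin inequality $\norm\cdot_p\le\norm\cdot_2^{2/p}\norm\cdot_\infty^{1-2/p}$, together with $\norm\Pp_\infty,\norm Q_\infty\le2$.
In case (i) the product is at most $0.4\cdot10^{1/21}+o(1)<0.45$.
In case (ii) we interpolate $\Pin\Pp$ and $\Pout\Pp$ separately, and the product is at most $2((1-\beta)\sqrt\lambda+\beta)+o(1)<0.464$.
For the second bound, case (i) has $\Lambda\le1.67$ and $\nu'\ge1.299$, while case (ii) has $\Lambda\le1.548$ and $\nu'\ge1.117$.

\paragraph{The driven chain.}
Fix an odd $C^2$ function $\phi$ with $\phi(s)=s$ for $|s|\le\eta$, and with $0\le\phi'\le1$, $|\phi|\le2\eta$ and $|\phi''|\le C/\eta$.
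For a flat $A$ with $|A|\le2\varepsilon$, define
\[
\psi(x)=\Pp\phi(Qx)+\Pi Qx,\qquad F_A(x)=f\big(x,P_0A+\psi(x)\big).
\]
Then $\norm\psi_\infty\le5\eta$, and $\norm{P_0A+\psi}_\infty\le0.001$ for small $\varepsilon$.
Let $K_A$ be the Markov kernel that draws independent signs with means $F_A(x)$.
It agrees with \TC{} at $x$ if $A=\Pi x$ and $\norm{Qx}_\infty\le\eta$.

An \emph{input} is a deterministic sequence $A=(A_0,\dots,A_T)$ of such flat vectors.
The \emph{driven chain} $x^A$ starts from the uniform law and uses $K_{A_t}$ at time $t$.
Since $F_0$ is odd, the chain with zero input has a law invariant under $x\mapsto-x$.

For $g:\{\pm1\}^V\to\mathbb R$, let $D_vg(x)=\frac12x(v)\,(g(x)-g(x^v))$, where $x^v$ is $x$ with the entry at $v$ flipped.
Put
\[
\nabla g=N\,(D_vg)_{v\in V},\qquad[g]_q=\max_x\norm{\nabla g(x)}_q .
\]
With this normalization $\nabla\langle k,x\rangle=k$.

\begin{claim}[Gradient contraction]\label{cl:grad}
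Let $r\in\{2,p\}$ and $1/q+1/r=1$.
Then $[K_Ag]_q\le0.97\,[g]_q$ for every $g$.
\end{claim}

\begin{proof}
Let $\tilde g$ be the multilinear extension of $g$.
If $\E_\pi$ refers to independent signs with means $\pi$, then $\tilde g(\pi)=\E_\pi g$ and $\partial_u\tilde g(\pi)=\E_\pi D_ug$.
In particular $K_Ag=\tilde g\circ F_A$.
Let $B_{uv}=P_{uv}+1/n$.
Then $|Q_{uv}|\le B_{uv}=O(1/d)$, and $B$ has bounded row and column sums.

Fix $x$.
Write $y=P_0A+\psi(x)$ and $y^v=P_0A+\psi(x^v)$, and let $\pi=f(x,y)$ and $\pi^v=f(x,y^v)$.
Define
\[
J=\Pp\diag(\phi'(Qx))\,Q+\Pi Q,\qquad L=\diag(\one-xy)\,J .
\]
Both matrices have entries $O(B_{uv})$, and $\norm L_r\le0.466$ by~\eqref{eq:p}.
Taylor's formula for $\phi$ has relative error $O(1/(d\eta))=o(1)$.
Together with~\eqref{eq:f}, it gives
\begin{equation}\label{eq:flip}
\tfrac12x(v)(y-y^v)(u)=J_{uv}+o(B_{uv}),\qquad
\tfrac12x(v)(\pi-\pi^v)(u)=L_{uv}+o(B_{uv}).
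\end{equation}
The vector $F_A(x^v)$ differs from $\pi^v$ only at $v$.
By the mean value theorem there is $\pi'$ on the segment from $\pi$ to $\pi^v$ such that
\begin{equation}\label{eq:chain}
D_vK_Ag(x)=\sum_u\big(L_{uv}+o(B_{uv})\big)\,\partial_u\tilde g(\pi')+\frac{1-y^v(v)^2}2\,\partial_v\tilde g(\pi^v).
\end{equation}

The points $\pi'$ and $\pi^v$ depend on $v$, and we now replace them by $\pi$.
Let $\pi''$ be any point of the segment.
Since $\norm\pi_\infty\le0.51$, the density of the product law with means $\pi''$, relative to the one with means $\pi$, is $R=\prod_u(1+Z_u)$.
Here the $Z_u$ are independent, centered and $O(B_{uv})$.
As $\sum_uB_{uv}^2=O(1/d)$, we have $\E_\pi R^j=1+O(1/d)$ for $j\le4$.
Expanding the fourth power gives $\E_\pi(R-1)^4=O(1/d)$.

Put $k(u)=N\E_\pi D_ug$ and $H(u)=N(\E_\pi|D_ug|^q)^{1/q}$.
Then $|k(u)|\le H(u)$ and $\norm H_q\le[g]_q$.
Since $r\le4$, H\"older's inequality gives
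\[
N\partial_u\tilde g(\pi'')=k(u)+O(d^{-1/4})H(u).
\]
Substituting in~\eqref{eq:chain}, we obtain entrywise
\[
|\nabla K_Ag(x)|\le|L^\top k|+\tfrac12|k|+o(1)\,(B^\top H+H).
\]
Since $\norm{L^\top}_q=\norm L_r$, the right side has $q$-norm at most $(0.966+o(1))[g]_q$.
\end{proof}

\begin{claim}[Response and concentration]\label{cl:resp}
Let $q$ be as in Claim~\ref{cl:grad}, let $t\le T$, and let $A,A'$ be inputs. Then
\begin{equation}\label{eq:resp}
|\E g(x^A_t)-\E g(x^{A'}_t)|\le C[g]_q\max_{s\le t}|A_s-A'_s|.
\end{equation}
For each constant $K$ there is $C_K$ such that, with probability at least $1-e^{-K\log^2n}$,
\begin{equation}\label{eq:dev}
|g(x^A_t)-\E g(x^A_t)|\le C_K[g]_2\frac{\log n}{\sqrt n}.
\end{equation}
\end{claim}

\begin{proof}
Let $g_s=K_{A_s}\cdots K_{A_{t-1}}g$, so that $[g_s]_q\le0.97^{t-s}[g]_q$.
By~\eqref{eq:f}, $\norm{F_{A_s}-F_{A'_s}}_\infty\le2|A_s-A'_s|$.
Hence
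\[
|(K_{A_s}-K_{A'_s})g_{s+1}|\le2|A_s-A'_s|\,[g_{s+1}]_1\le2|A_s-A'_s|\,[g_{s+1}]_q .
\]
Changing the kernels one at a time proves~\eqref{eq:resp}.

The deviation in~\eqref{eq:dev} is the sum of $g_0(x_0)-\E g_0(x_0)$ and the terms $g_s(x^A_s)-\E[g_s(x^A_s)\mid x^A_{s-1}]$ for $1\le s\le t$.
Each term is the deviation of $g_s$ under a product law.
By Theorem~\ref{thm:conc}(a), it is $O(0.97^{t-s}[g]_2\log n/\sqrt n)$ except with probability $e^{-(K+1)\log^2n}$.
Sum over $s$.
\end{proof}

Apply~\eqref{eq:dev} to $g(x)=Qx(u)$, for which $[g]_2=O(\sqrt{n/d})$.
Write $\bar w_t=\E Qx^A_t$.
With the same probability,
\begin{equation}\label{eq:wdev}
|Qx^A_t(u)-\bar w_t(u)|=O(\log n/\sqrt d)=o(\eta).
\end{equation}

\paragraph{The maps $h_t$.}
For a flat $A$ put $a=P_0A$. By~\eqref{eq:f},
\begin{equation}\label{eq:U}
F_A(x)=f(x,a)+\Pp\phi(Qx)+U_A(x),\qquad U_A(x)=\Pi Qx-x\psi(x)\big(a+\tfrac12\psi(x)\big).
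\end{equation}
By~\eqref{eq:flip}, flipping the entry at $v$ changes $\psi(x)(u)$ by $O(B_{uv})$.
So for any vector $k$ and for $j=1,2$, the gradient of $\langle k,x\psi^j\rangle$ is entrywise at most $C\eta^{j-1}(|k|+B^\top|k|)$.
It follows that
\begin{equation}\label{eq:Ugrad}
[\langle k,U_A\rangle]_q\le C(\eta+|A|)\norm k_q,\qquad\norm{U_A-U_{A'}}_\infty\le5\eta|A-A'|.
\end{equation}
For an input $A$ define
\[
h_t(A)=-\tfrac12A_t(P_0A_t)^2+\Pi\,\E U_{A_t}(x^A_t),
\]
and for a general sequence put $h_t(Y)=h_t(\overline Y)$.
This depends only on the terms up to time $t$.
Since $U_0$ is odd, $h_t(0)=0$.
The Lipschitz bound~\eqref{eq:lip} follows from~\eqref{eq:resp} and~\eqref{eq:Ugrad} with $k=\one\pm\chi$.
Also,~\eqref{eq:dev} gives
\begin{equation}\label{eq:Udev}
|\Pi U_{A_t}(x^A_t)-\Pi\,\E U_{A_t}(x^A_t)|\le C'_K(\eta+|A_t|)\frac{\log n}{\sqrt n}
\end{equation}
with probability at least $1-2e^{-K\log^2n}$.

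The next claim controls how much the truncation $\phi$ changes the dynamics.

\begin{claim}\label{cl:mean}
For every input $A$ and every $t\le T$, we have $\norm{\bar w_t}_p\le C(\eta A^*_t+1/n)$.
\end{claim}

\begin{proof}
Compare $A$ with the zero input, using~\eqref{eq:resp} and symmetry.
The functions $\langle\one\pm\chi,x\rangle$ give $|\Pi\,\E x^A_t|\le CA^*_t$.
The functions $\langle k,U_0\rangle$, together with~\eqref{eq:Ugrad} and duality, give $\norm{\E U_{A_t}(x^A_t)}_p\le C\eta A^*_t$.
Let $z_t=\Pp\E x^A_t$.
Since $Q\Pi$ has entries $O(\zeta/n)$,
\[
\norm{\bar w_t}_p\le\norm Q_p\norm{z_t}_p+C\zeta A^*_t .
\]
Next,~\eqref{eq:wdev} implies
\[
|\E\phi(Qx^A_t(u))|\le(1+o(1))|\bar w_t(u)|+1/n .
\]
Indeed, if $|\bar w_t(u)|\le\eta/2$, then $\phi$ acts as the identity except with probability $o(1/n)$.
Otherwise use $|\phi(s)|\le|s|$ and $\E|Qx^A_t(u)-\bar w_t(u)|=o(\eta)$.

Apply $\Pp\E$ to~\eqref{eq:U}. With $a=P_0A_t$ this gives
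\[
z_{t+1}=\tfrac12(\one-a^2)z_t+\Pp\E\phi(Qx^A_t)+\Pp\E U_{A_t}(x^A_t).
\]
By~\eqref{eq:p} and the bounds above, $\norm{z_{t+1}}_p\le0.97\norm{z_t}_p+C(\eta A^*_t+1/n)$.
Since $z_0=0$, the claim follows.
\end{proof}

\paragraph{Feeding the means back.}
Construct \TC{} and all driven chains from the same $x_0$ and the same independent uniform variables on $[-1,1]$, one for each node and round.
A node takes color $1$ when its variable is below its prescribed mean.
In the same way construct a chain $\hat x$ that uses $K_{A_t}$ at time $t$, where
\[
X_t=\Pi\hat x_t,\qquad A_t=\overline X_t .
\]
On each outcome, $\hat x$ coincides with the driven chain for the input that it generates.

There are at most $(n+1)^{2(T+1)}=e^{O(\log^2n)}$ such inputs.
Choose $K$ large and take a union bound over inputs, rounds and nodes.
With probability $1-O(n^{-3})$, the bounds~\eqref{eq:wdev} and~\eqref{eq:Udev} then hold for all these inputs, and hence for $\hat x$.
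In both bounds the expectation is computed for a fixed input and then evaluated at the realized one.

By Hoeffding's inequality and~\eqref{eq:noise}, with probability $1-O(n^{-3})$ we also have $|X_0|\le\log n/\sqrt n$, $W(x_0)\le\eta$, and for all $t<T$,
\[
|X_{t+1}-\Pi F_{A_t}(\hat x_t)|\le\log n/\sqrt n,\qquad W(\hat x_{t+1}-F_{A_t}(\hat x_t))\le\eta .
\]
Let $\mathcal E$ be the intersection of all these events.
Let $\hat\tau$ be the smaller of $T$ and the first time at which $|X_t|>2\varepsilon$.
On $\mathcal E$, equation~\eqref{eq:U} gives, for $t<\hat\tau$,
\begin{equation}\label{eq:X}
X_{t+1}=MX_t+h_t(X)+O(\log n/\sqrt n),\qquad W(\hat x_{t+1})\le\tfrac12W(\hat x_t)+C\eta .
\end{equation}
So Claim~\ref{cl:growth} applies to $X$ up to time $\hat\tau$, and $W(\hat x_t)=O(\eta)$ for $t\le\hat\tau$.

\begin{claim}[Removing the truncation]\label{cl:couple}
With probability $1-O(n^{-3})$, the configurations $x_t$ and $\hat x_t$ differ at $o(n)$ nodes for all $t\le\hat\tau$.
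\end{claim}

\begin{proof}
Let $e_t$ be the indicator of the set where they differ.
Put $k_t=\norm{e_t}_1$ and $E_t=\norm{Q\hat x_t-\psi(\hat x_t)}_1$.
For $t<\hat\tau$, let $y=Px_t$ and $\hat y=P_0\hat x_t+\psi(\hat x_t)$.
Entrywise we have $|y-\hat y|\le2Pe_t+|Q\hat x_t-\psi(\hat x_t)|$ and, by~\eqref{eq:f},
\[
|f(x_t,y)-f(\hat x_t,\hat y)|\le e_t+1.001|y-\hat y|+\tfrac12(y-\hat y)^2 .
\]
Half of the left side is the probability of disagreement in the next round.
If $k_t\le k_0$, then~\eqref{eq:small} bounds the conditional mean of $k_{t+1}$ by
\[
\tfrac12k_t+1.001\norm{Pe_t}_1+\norm{Pe_t}_2^2+CE_t\le(1.503+\rho^2)k_t+CE_t .
\]
The disagreements are conditionally independent.
By Theorem~\ref{thm:conc}(c), with probability $1-O(n^{-3})$ every such round satisfies
\begin{equation}\label{eq:k}
k_{t+1}\le\Lambda k_t+CE_t+(\log^2n)/n .
\end{equation}

Work on $\mathcal E$ and write $w=Q\hat x_t$, so that $E_t\le2\norm{w-\phi(w)}_1$.
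By~\eqref{eq:wdev}, $\phi$ changes $w(u)$ only if $|\bar w_t(u)|>\eta/2$.
In that case the change is at most $2|\bar w_t(u)|\le\eta(2|\bar w_t(u)|/\eta)^p$.
Claim~\ref{cl:mean} therefore gives
\[
E_t\le C\eta(X^*_t)^p+1/n .
\]

Let $t_0$ be the first time at which $|X_t|>n^{-1/p}/\log n$.
For $t<t_0$ we have $\norm{\bar w_t}_\infty\le N^{1/p}\norm{\bar w_t}_p=o(\eta)$, so nothing is truncated.
Hence $k_t=0$ for $t\le t_0$.
Since $p>2$, Claim~\ref{cl:growth} shows that $|X_t|$ grows by a factor of at least $\nu'$ per round from $t_0$ to $\hat\tau$.

Fix $t$ with $t_0<t\le\hat\tau$, and let $j_1=t-1-t_0$.
Then $X^*_{t-1-j}\le(\nu')^{-j}$ for $0\le j\le j_1$, and $(\nu')^{j_1}\le n^{1/p}\log n$.
If $k_s\le k_0$ for all $s<t$, then~\eqref{eq:k} and~\eqref{eq:p} give
\[
k_t\le C\sum_{j=0}^{j_1}\Lambda^j\Big(\eta(\nu')^{-pj}+\frac{\log^2n}n\Big)\le C\eta+Cn^{-0.01}\log^6n=o(1).
\]
In particular $k_t\le k_0$, so the bound holds for all $t\le\hat\tau$ by induction.
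\end{proof}

\paragraph{Gaussian noise.}
Let $\sigma$ be the first time at which $|X_t|>n^{-1/20}$ or~\eqref{eq:Udev} fails for $\hat x_t$.
This is a stopping time.
Let $S_t$ be independent flat vectors whose two values are independent and uniform on $[-1/n,1/n]$.
Set $Y_t=X_t+S_t$ for $t\le\sigma$.
After $\sigma$, continue $Y$ by~\eqref{eq:rec} with fresh Gaussian noise distributed as under $\PG$.
For the earlier times, let~\eqref{eq:rec} define $G_t$.
The filtration is generated by all the variables used up to time $t$.

Condition on the past at a time $t<\sigma$.
By~\eqref{eq:U}, \eqref{eq:Udev} and~\eqref{eq:lip}, the mean of $G_{t+1}$ is $O(\eta\log n/\sqrt n)$.
Since $F_{A_t}(\hat x_t)=\frac12\hat x_t+O(\eta)$, the two values of $X_{t+1}$ are independent averages of independent signs, each with variance $(3/4+O(\eta))/n$.
They lie on a lattice of spacing $2/n$, and $S_{t+1}$ spreads each atom evenly over its cell.

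Let $\mathcal K=\{|G|\le C_1\sqrt{\log n/n}\}$, with $C_1$ a large constant.
By Lemma~\ref{lem:llt}, on $\mathcal K$ the conditional density of $G_{t+1}$ equals its density under $\PG$ multiplied by
\[
1+O\big(n^{-1/3}+\eta\log^{3/2}n\big)=1+o(1/T).
\]
By Hoeffding's inequality, the conditional probability of the complement of $\mathcal K$ is at most $n^{-4}$.
The same two statements hold for $G_0$, and for the Gaussian steps after $\sigma$.
Thus the joint density of $(G_0,\dots,G_T)$ on $\mathcal K^{T+1}$ is $1+o(1)$ times the Gaussian one.
The complement has probability $O(n^{-3})$ under both laws.
Since $Y$ is a function of the $G_t$, this proves~(a).

For (b), work on the intersection of $\mathcal E$, the event of Claim~\ref{cl:couple}, and the event that all $G_t$ lie in $\mathcal K$.
Let $\Delta_t=\max_{s\le t}|X_s-Y_s|$.
Then $\Delta_t\le1/n$ for $t\le\sigma$.
For $\sigma\le t<\hat\tau$, equations~\eqref{eq:X} and~\eqref{eq:lip} give
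\[
\Delta_{t+1}\le1.6\Delta_t+O(\log n/\sqrt n).
\]
If $\sigma<\hat\tau$, then $|X_\sigma|>n^{-1/20}$, so Claim~\ref{cl:growth} gives $\hat\tau-\sigma\le1+\log n/(20\log1.1)$.
As $\log1.6<5\log1.1$, we obtain $\Delta_{\hat\tau}=O(n^{-1/4}\log n)$.
It follows that $\tau\wedge T\le\hat\tau$.
Claim~\ref{cl:couple} and~\eqref{eq:X} now give $|\Pi x_t-Y_t|+W(x_t)=o(1)$ for $t\le\tau\wedge T$.
Claim~\ref{cl:growth} gives $|Y_t|\le2\varepsilon$ for these $t$. \qed

\subsection{Proof of Lemma~\ref{lem:gauss} (Symmetry breaking)}

Condition on $\delta_0$ and on $G_1,\dots,G_T$, so that only $m_0$ remains random.
We may assume that each of these has size at most $\log n/\sqrt n$, since this fails with probability $O(n^{-3})$.
Put
\[
\Gamma=|\delta_0|+\sum_{j=1}^T\nu^{-j}|G_j|,\qquad\varepsilon'=20C_0\varepsilon\le\tfrac1{20}.
\]
By Minkowski's inequality, $\sqrt N\Gamma$ has a bounded fourth moment.
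By Claim~\ref{cl:growth}, for any two trajectories the Lipschitz constants in~\eqref{eq:lip} sum to at most $\varepsilon'$ over the rounds before either of them exits.
The same holds for one trajectory compared with the zero sequence.
We derive two estimates from this.

\emph{Dependence on $m_0$.}
Let $Y,Y'$ start from $m_0,m_0'$ and have exit times $\tau,\tau'$.
Put $\Delta=m_0-m_0'$ and let $t\le\tau\wedge\tau'\wedge T$.
Unrolling~\eqref{eq:rec} gives
\[
|\mu^{-t}(Y_t-Y'_t)-\Delta\one|\le\varepsilon'\max_{s\le t}\mu^{-s}|Y_s-Y'_s|.
\]
The same holds at all earlier times, and therefore
\begin{equation}\label{eq:two}
\tfrac12\mu^t|\Delta|\le|Y_t-Y'_t|\le2\mu^t|\Delta|.
\end{equation}
So the set of $m_0$ for which $\tau>t$ has diameter at most $4\varepsilon\mu^{-t}$.
The density of $m_0$ is at most $\sqrt N$.
Hence, conditionally,
\begin{equation}\label{eq:tail}
\PG(\tau>t)\le\sqrt N\mu^{-t}\qquad(t\le T).
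\end{equation}

\emph{Trajectories near the $\delta$-axis.}
Suppose that $t\le\tau\wedge T$ and $|m_t|\le2|\delta_t|$.
Let $R=\max_{s\le t}\nu^{-s}|Y_s|$, so that $\sum_{j<t}\nu^{-j}|h_j(Y)|\le\varepsilon'R$.
Solving for $\delta_s$ forward in time gives
\begin{equation}\label{eq:delta}
|\nu^{-s}\delta_s-\delta_0|\le\Gamma-|\delta_0|+\varepsilon'R\qquad(s\le t).
\end{equation}
Solving for $m_s$ backward from time $t$ gives
\[
|m_s|\le\mu^{s-t}|m_t|+\sum_{j=s}^{t-1}\mu^{s-j-1}\big(|h_j(Y)|+|G_{j+1}|\big).
\]
Since $\mu\ge\nu$, it follows that $\nu^{-s}|m_s|\le\nu^{-t}|m_t|+\Gamma+\varepsilon'R\le3(\Gamma+\varepsilon'R)$.
Thus $R\le4(\Gamma+\varepsilon'R)$, which yields
\begin{equation}\label{eq:slow}
|Y_s|\le5\Gamma\nu^s\qquad(s\le t).
\end{equation}

\emph{Part (a).}
Let $t_1$ be the largest integer with $5\Gamma\nu^{t_1}\le\varepsilon$.
By~\eqref{eq:slow}, an exit with $|m_\tau|\le2|\delta_\tau|$ requires $\tau>t_1$.
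So the event in (a) can fail only if $\tau>t_1\wedge T$.
By~\eqref{eq:tail} and $\mu=\nu^{1+2\kappa}$, this has conditional probability at most
\[
\sqrt N\mu^{-T}+C\sqrt N(\Gamma/\varepsilon)^{1+2\kappa}.
\]
Since $1+2\kappa<4$, the expectation of this bound is $O(n^{-\kappa})$.

\emph{Part (b).}
For a large absolute constant $K$, the event
\[
K\le\sqrt N\delta_0\le2K,\qquad\sqrt N(\Gamma-|\delta_0|)\le K/3
\]
has probability bounded below.
Assume that it holds, so that $\delta_0\ge3\Gamma/4$ and $\Gamma=\Theta(N^{-1/2})$.
Let $t$ be the largest integer with $5\Gamma\nu^t\le\varepsilon/2$.
Then $t\le T$ and $\Gamma\nu^t\ge\varepsilon/15$.

By~\eqref{eq:lip}, the maps $h_s$ are continuous and bounded by $\varepsilon/10$.
So $m_t$ is a continuous function of $m_0$ that tends to $\pm\infty$ with $m_0$.
Choose $m_0^\circ$ for which $m_t=0$.

We check that this trajectory has $\tau>t$.
Suppose that $\tau\le t$.
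By~\eqref{eq:slow} we must have $|m_\tau|>2|\delta_\tau|$, and so $|m_\tau|>2\varepsilon/3$.
From then on $|m_{s+1}|\ge\mu|m_s|-\varepsilon/10-o(1)\ge|m_s|$, which contradicts $m_t=0$.

We can therefore apply~\eqref{eq:slow} and~\eqref{eq:delta} at time $t$. They give
\[
Y^*_t\le\varepsilon/2,\qquad|m_0^\circ|\le5\Gamma,\qquad\delta_t\ge\nu^t(2\delta_0-\Gamma-5\varepsilon'\Gamma)\ge\varepsilon/60 .
\]
Let $r'=\frac12\min(r,\varepsilon/120)$.
By~\eqref{eq:two} and induction on time, every trajectory with $|m_0-m_0^\circ|\le r'\mu^{-t}$ stays within $2r'$ of this one up to time $t$.
It therefore has $\tau>t$, $|m_t|\le r$ and $\delta_t\ge\varepsilon/120$.
On this interval $|m_0|=O(N^{-1/2})$, so the density of $m_0$ is $\Omega(\sqrt N)$.
The interval thus has probability $\Omega(\sqrt N\mu^{-t})=\Omega(n^{-\kappa})$.

\emph{Part (c).}
Let $Z=(Z_1,Z_2)=\sum_{j=0}^TM^{-j}G_j$ and $\Gamma'=\Gamma+|m_0|$.
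For $t\le\tau\wedge T$, unrolling~\eqref{eq:rec} gives first $\max_{s\le t}\mu^{-s}|Y_s|\le2\Gamma'$, and then
\[
|Y_t-M^tZ|\le2\varepsilon'\Gamma'\mu^t+O(\log n/\sqrt n).
\]
The first of these bounds and~\eqref{eq:tail} show that $\tau=\log_\mu\sqrt N+O(\log\log n)$ with probability $1-o(1)$.
Since $\kappa=O(1/\log n)$, we then have $(\nu/\mu)^\tau=(1+o(1))n^{-\kappa}$.
Hence, with probability $1-o(1)$,
\[
\big|\sqrt N\mu^{-\tau}Y_\tau-\sqrt N(Z_1,n^{-\kappa}Z_2)\big|\le2\varepsilon'\sqrt N\Gamma'+o(1).
\]

Now remove the conditioning.
The variables $\sqrt NZ_1$ and $\sqrt NZ_2$ are independent centered Gaussians, and both variances tend to $1+\frac34\sum_{j\ge1}\mu^{-2j}=8/5$.
The mean of $\sqrt N\Gamma'$ is bounded, and $n^{-\kappa}$ is bounded below.
So the two probabilities in (c) differ from that of $\{|Z_1|<n^{-\kappa}|Z_2|\}$ and that of its complement by $o(1)$ plus a term that vanishes with $\varepsilon$.
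By rotational invariance of the limiting Gaussian, this event has probability $p_n+o(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:meta} (Convergence and metastability)}

Let $\omega=1-2\beta$. In coordinates,
\[
\bar f(m,\delta)=\Big(\frac m2\big(3-m^2-(\omega^2+2\omega)\delta^2\big),\ \frac\delta2\big((1+2\omega)(1-m^2)-\omega^2\delta^2\big)\Big).
\]
This map is Lipschitz on $\{|X|\le1\}$.
Apply Lemma~\ref{lem:round} with a small constant $s$.
For any fixed number of rounds and any fixed tolerance, with probability $1-e^{-\Omega(n)}$ the means follow the iterates of $\bar f$ within that tolerance, and $W$ stays below it.

\emph{Part (a).}
By symmetry let $\delta>0$.
The point $(0,\delta_*)$ is fixed by $\bar f$, and the Jacobian there is $\diag((1-\omega^2)/\omega,\,4\beta)$.
Both entries lie in $[0,1)$ when $\beta<\beta_*$, and they are bounded away from $1$ for $\beta\le\beta_0$.
At this point $a^2=(1-4\beta)\one$, so~\eqref{H} gives
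\[
\vartheta\le2\beta+\rho(2-\beta)\le0.96 .
\]
Hence there are constants $\gamma_0\in(0,\gamma]$ and $\theta\in[0.98,1)$, depending only on $\beta_0$ and $\gamma$, with the following property.
If $|X-\delta_*\chi|\le\gamma_0$, then $|\bar f(X)-\delta_*\chi|\le\theta|X-\delta_*\chi|$ and $\vartheta\le0.97$.

Put $\mathcal L(x)=|\Pi x-\delta_*\chi|+300W(x)$.
If $\mathcal L(x)\le\gamma_0$, then Lemma~\ref{lem:round} with $s=(1-\theta)\gamma_0/301$ gives
\[
\mathcal L(x')\le\theta\mathcal L(x)+301s\le\gamma_0
\]
with probability $1-e^{-\Omega(n)}$.
By a union bound, with probability $1-e^{-\Omega(n)}$ the process stays in $\{\mathcal L\le\gamma_0\}$ for $e^{cn}$ rounds.

It remains to show that a bounded number of iterations of $\bar f$ brings $(m,\delta)$ within $\gamma_0/2$ of $(0,\delta_*)$.
On the axis $m=0$ the map is $\delta\mapsto\nu\delta-\omega^2\delta^3/2$.
It is nondecreasing on $[0,\delta_*]$ and exceeds $\delta$ on $(0,\delta_*)$, so its iterates increase to $\delta_*$.
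By Dini's theorem the convergence is uniform over $(\beta,\delta)\in[0,\beta_0]\times[\alpha,1/2]$.
This fixes the number of iterations, and uniform continuity of that iterate provides $r$.

Under the second hypothesis, the two community means are at least $\alpha$ and at most $-\alpha$.
For $\beta=0$ they evolve separately by $s\mapsto(3s-s^3)/2$, and converge uniformly to $1$ and $-1$.
Continuity in $\beta$ gives the conclusion for $\beta=o(1)$.

\emph{Part (b).}
By symmetry let both community means be at least $\alpha$.
Since $\bar f$ is monotone, its iterates dominate those started from $\alpha\one$, which increase to $\one$.
So with probability $1-e^{-\Omega(n)}$ both means stay positive for a bounded number of rounds, after which the fraction $k$ of nodes with color $-1$ is at most $k_0$.

Let $e$ be the indicator of these nodes.
The probabilities of having color $-1$ in the next round are at most $(Pe)^2+2e\,Pe$.
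By~\eqref{eq:small}, the next fraction has mean at most $0.97k$.
By Hoeffding's inequality, it exceeds $k_0$ with probability $e^{-\Omega(n)}$.
The probability that the fraction stays in $(0,k_0]$ for $j$ rounds is at most $N\cdot0.97^j$.
Taking $j=n$ proves the first assertion, because consensus is absorbing.
Taking $j=\lceil49\log n\rceil$ proves the second. \qed

\subsection{Proof of Lemma~\ref{lem:out} (Outliers)}

Let $s_t$ be the indicator of the outliers.
A neighbor sampled by $u$ has color $-\chi(u)$ with some probability $q(u)\le\bar\beta+Ps_t(u)$.
Then $u$ is an outlier in the next round with probability $\Phi(s_t(u),q(u))$, where
\[
\Phi(s,q)=q^2+2sq(1-q).
\]
This function is affine in $s$ and nondecreasing in both arguments on $[0,1]^2$.

\emph{Part (a).}
Define deterministic vectors by
\[
\pi_0=s_0,\qquad q_t=\min(1,\beta'+1.001P\pi_t),\qquad\pi_{t+1}=\Phi(\pi_t,q_t).
\]
Let $\bar s_t(u)$, for $u\in V$, be independent two-state chains started from $s_0$, where $\bar s_{t+1}(u)=1$ with probability $\Phi(\bar s_t(u),q_t(u))$.
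Then $\E\bar s_t=\pi_t$.
By Theorem~\ref{thm:conc}(c), with probability $1-O(1/n)$ we have
\[
P\bar s_t\le1.001P\pi_t+(\log^2n)/d
\]
at all nodes and for all $t\le\lceil100\log n\rceil$.
On this event the monotone coupling keeps $s_t\le\bar s_t$.
It therefore suffices to bound $\pi_t$.

Let $e_t=\max(\pi_t-2\beta'^2,0)$.
Since $\beta'=o(1)$, we have $q_t\le1.001(\beta'+Pe_t)$.
Substituting in $\pi_{t+1}\le q_t^2+2\pi_tq_t$ gives
\[
e_{t+1}\le C\beta'(e_t+Pe_t)+1.003\big((Pe_t)^2+2e_t\,Pe_t\big).
\]
By~\eqref{eq:small} and induction, $\norm{e_t}_1\le0.98^tk_0$.
Hence $\norm{e_t}_\infty\le N\cdot0.98^t=O(1/n)$ at $t=\lceil100\log n\rceil$.

\emph{Part (b).}
Suppose that there are $j\le n^{1/5}$ outliers.
Then $\norm{Ps_t}_\infty=O(j/d)$ and $\sum_uPs_t(u)=O(j)$.
So the expected number of outliers in the next round is
\[
O(n\bar\beta^2+j\bar\beta+j^2/d)=O(1).
\]
By independence, there are at least $i$ of them with probability at most $(O(1)/i)^i$.
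This is below $n^{-K-1}$ when $i$ is a large multiple of $\log n/\log\log n$.
Iterate and take a union bound. \qed

\section{Mathematical Tools}

\begin{theorem}[Concentration~\cite{BLM13}]\label{thm:conc}
Let $x\in\{\pm1\}^V$ have independent entries, and let $s>0$.
\begin{enumerate}
\item[(a)] For every $g$, we have $\Pb(|g(x)-\E g(x)|>s)\le2\exp(-s^2N/(8[g]_2^2))$.
\item[(b)] If $g$ is convex on $[-1,1]^V$ and $1$-Lipschitz for the normalized norm $\norm\cdot_2$, then $\Pb(g(x)>\E g(x)+s)\le\exp(-s^2N/8)$.
\item[(c)] If $S$ is a sum of independent variables with values in $[0,L]$, then $\Pb(S>1.001\,\E S+s)\le\exp(-s/(CL))$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are Theorems 6.7 and 6.10 of~\cite{BLM13} in our normalization.
For (a), note that $\sum_v(g(x)-g(x^v))^2\le4[g]_2^2/N$.
Part (c) follows from Bernstein's inequality.
We also use the following classical local limit estimate, whose proof we recall.

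\begin{lemma}[Local limit estimate]\label{lem:llt}
Let $S$ be a sum of $n$ independent Bernoulli variables with parameters in $[0.1,0.9]$, and let $v$ be its variance.
For integers $j$ with $|j-\E S|=O(\sqrt{n\log n})$,
\[
\Pb(S=j)=\frac{1+O(n^{-1/3})}{\sqrt{2\pi v}}\exp\Big(-\frac{(j-\E S)^2}{2v}\Big).
\]
\end{lemma}

\begin{proof}
Let $H(s)=\log\E e^{sS}$.
For $|s|\le1$ we have $H''=\Theta(n)$ and $H'''=O(n)$.
Choose $s=O(\sqrt{\log n/n})$ with $H'(s)=j$, and let $\Pb_s$ be the law tilted by $e^{sS}$. Then
\[
\Pb(S=j)=e^{H(s)-sj}\,\Pb_s(S=j),\qquad H(s)-sj=-\frac{(j-\E S)^2}{2v}+O(n|s|^3).
\]
Under $\Pb_s$, the variable $S$ is a sum of independent Bernoulli variables, with mean $j$ and variance $v_s=(1+O(|s|))v$.
The characteristic function of $S-j$ has modulus $e^{-\Omega(n\theta^2)}$ on $[-\pi,\pi]$.
Near zero it equals $\exp(-v_s\theta^2/2+O(n|\theta|^3))$.
Fourier inversion gives $\Pb_s(S=j)=(1+O(n^{-1/2}))/\sqrt{2\pi v_s}$.
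\end{proof}

\end{document}
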